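# The Price of Reactive Dropout: Minimax Rates for Heterogeneous Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When a client leaves a federated system, the server can keep its stale gradient or discard it. We determine the best that any server can do. For every retention curve satisfying two mild conditions, we find the minimax stationarity error on smooth non-convex objectives up to universal constants, over all randomized algorithms. We do so both for departures fixed in advance and for **reactive dropout**, in which departures may depend on gradients already reported. Reactive dropout creates a selection error that no aggregation rule removes, although every reported gradient is conditionally unbiased. With $n$ clients it raises the minimax error by a factor of $\Theta(\sqrt n)$ in the worst case. Under steady attrition, the optimal strongly convex rate after $T$ rounds is $\sigma^2/(\sqrt n\,T)$, so linear speedup is impossible. The non-convex rate is attained by **ARC** (Anchored Randomized Contrasts), which does not need to know the retention curve.

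## 1 Introduction

In Federated Learning (FL), a server minimizes the average of $n$ client objectives using stochastic gradients. In asynchronous FL, clients report at different rates, and with heterogeneous data the model drifts toward the frequent reporters. Chang et al. [1] counter this with ACE, which averages the latest cached gradient of every client. Their variant ACED discards cache entries that have become too old. They observe that once clients leave for good, ACE suffers from staleness and ACED from participation bias. Two questions remain.

- **The cost of departure.** Is the choice between staleness and participation bias forced on every algorithm, and what is the optimal error?
- **The cause of departure.** Users may quit in response to how training has gone for them. Can participation bias still be removed when the schedule depends on past samples?

Our contributions answer both.

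- **A missing error source, and an algorithm (Section 3).** A schedule that reacts to past noise biases a gradient cache. ACE can then have error $\Omega(\sigma^2)$ with identical clients and bounded delays. ARC uses a multiscale clipped estimator to limit the influence of the choice of who leaves.
- **The minimax rate (Section 4).** Theorem 1 gives matching upper and lower bounds in all problem parameters and the whole retention curve, with no logarithmic gap. The lower bounds allow unlimited memory and computation.
- **Loss of linear speedup (Sections 4 and 5).** Under steady reactive attrition, $n$ heterogeneous clients give a speedup of only $\sqrt n$ on strongly convex problems (Theorem 2).

The obstruction is that a departed client may have been different from the others, or merely unlucky in its samples. Its gradients should be kept in the first case and discarded in the second. For up to $\sqrt n$ departures, the server cannot reliably tell the two cases apart.

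## 2 Related Work

**Asynchronous FL and gradient caches.** All-client caches appear in MIFA [2], DuDe-ASGD [3] and ACE [1]. Optimal time complexities with heterogeneous data are known for fixed and time-varying speeds [4, 5, 6], and [7] studies the effect of similarity assumptions. These optimality results take the computation times to be independent of the samples. Malenia SGD [4] and Ringleader ASGD [6] also need a report from every client in each round, so they halt at the first permanent departure.

**Adversarial participation.** The closest FL result is that of Su et al. [8]. Their adversary sees the current samples and silences a fraction $\rho$ of the clients, possibly from the start. They obtain a tight error floor of order $\rho(G^2+\sigma^2)$, where $G$ measures mean-square heterogeneity. Dahan et al. [9] study data-dependent delays. Our environment is weaker, since it sees only what has already been reported. The resulting error depends on when clients leave, and it remains finite under unbounded heterogeneity.

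**Adaptively collected data.** Informative dropout is a classical topic in statistics [10]. Shin et al. [11] study sample means under adaptive stopping and raise the question of minimax lower bounds. Dimension-dependent costs of adaptivity are known in linear models [12]. When $k$ clients leave simultaneously, our selection term reduces to the rate $k^2\log(1+n/k^2)$ of Collier, Comminges and Tsybakov [13] for the sum of a sparse vector with unknown support. This happens although our server sees who left. Our selection lower bound adapts the mixture argument of [13, 14].

**Other borrowed tools.** The anchor follows SVRG [15]. The estimator combines multilevel telescoping [16], norm truncation [17] and a metric median [18]. The optimization lower bound extends the randomly rotated chain of [19, 20].

## 3 Preliminaries and Analytical Framework

### 3.1 Problem Setting and Notations

There are $n\ge4$ clients, the objective is $F=\frac1n\sum_iF_i$ on $\mathbb R^d$, and $w^0=0$. Training lasts $T$ rounds, each with three stages.

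1. The environment may remove some clients permanently.
2. The server sends each remaining client a model of its choice.
3. Each remaining client returns a stochastic gradient $g_i(w;\xi)$ at that model, using a fresh independent sample from its own distribution.

The server then outputs $\hat w$. It sees who has left and may use any randomized algorithm.

An **oblivious** environment fixes all departures in advance. A **reactive** environment may also use the entire past, but not future samples or future coins of the server. Both know the instance and the algorithm.

This model has the same minimax error as the asynchronous model in which every job takes at most one time unit and clients leave between jobs. An asynchronous server can dispatch at integer times only. Conversely, the environment can deliver each result at the first integer time after its dispatch.

We write $\lesssim$ and $\asymp$ for relations up to universal constants. We set $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$ and $0\cdot\infty=0$. The map $\operatorname{clip}_r$ is the projection onto the Euclidean ball of radius $r$ about the origin.

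### 3.2 Assumptions

**Assumption 1 (Lower Boundedness).** $F(w^0)-\inf F\le\Delta$.

**Assumption 2 (Smoothness).** Each $\nabla F_i$ is $L$-Lipschitz.

**Assumption 3 (Sampling Noise).** $\mathbb Eg_i(w;\xi)=\nabla F_i(w)$ and $\mathbb E\|g_i(w;\xi)-\nabla F_i(w)\|^2\le\sigma^2$, where $\sigma>0$.

**Assumption 4 (Heterogeneity).** $\|\nabla F_i(w)-\nabla F(w)\|\le\zeta$ for all $i$ and $w$. The value $\zeta=\infty$ is allowed.

**Assumption 5 (Retention).** Let $T_i$ be the number of rounds in which client $i$ reports. The $j$-th smallest $T_i$ is at least $N_j$, where the integers $N_1\le\dots\le N_n\le T$ form the *retention curve*. At least $n/4$ of the $N_j$ equal $T$, and $N_1\ge4b$, where $b=\lceil\log_2n\rceil+5$.

The curve restricts how many clients have left by each round, but not which ones. The absent fraction in round $t$ is at most
$$\rho(t)=\tfrac1n\#\{j:N_j<t\}.$$
For $\star\in\{\mathrm{obl},\mathrm{rea}\}$, the minimax error is
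$$\mathcal E_\star=\sup_d\ \inf_{\text{algorithms}}\ \sup_{\text{instances, environments of type }\star}\ \mathbb E\|\nabla F(\hat w)\|^2 .$$

### 3.3 Theoretical Motivation: A Fourth Error Source

The analysis in [1] splits the error of an update into sampling noise (Term A), participation bias (Term B) and delay (Term C). It treats the cached noise as centered. A reactive schedule, however, decides which samples stay in the cache. We call the resulting error **selection** (Term D).

**Proposition 1.** There is an instance with $F_i(w)=w^2/2$ for all $i$, and a reactive asynchronous schedule in which every client reports at least once in any $2n$ consecutive server iterations, with the following property. If ACE runs for $S$ iterations with step size $\eta_S$ and $S\eta_S\to\infty$, then
$$\liminf_{S\to\infty}\frac1S\sum_{t<S}\mathbb E\|\nabla F(w^t)\|^2\ge\frac{\sigma^2}{256}.$$

The proof is in Appendix B. The stated assumptions of [1] permit this schedule, so Theorem 1 of [1] does not hold as stated. Separately, its proof treats a reused cached sample as fresh at each iteration. We use no result from [1].

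### 3.4 The ARC Algorithm

ARC estimates $\nabla F(w^0)$ once, in a way that resists selection. It then estimates only gradient differences, using random signs that cancel any bias in the cached vectors.

**Algorithm 1 (ARC).** The inputs are $L,\Delta,\sigma,\zeta$ and a target error $\epsilon$.

1. Let $t$ be the least integer $t\ge4b$ with $L\Delta/t+\sigma\sqrt{L\Delta/(nt)}\le\epsilon$. Let $K=\lfloor L\Delta/(8\epsilon)\rfloor$. If $K=0$ or $t>T$, return $w^0$. Otherwise let $B=\lfloor t/(4K)\rfloor$.
2. Use *discard mode* if $\zeta\sqrt\epsilon\le L\Delta$, and *anchor mode* otherwise. In anchor mode, compute the estimate $\hat G$ defined below, and store each client's first report $g_i^{\rm old}$.
3. For $k=0,\dots,K-1$, form $u^k$ as follows and set $w^{k+1}=w^k-u^k/(2L)$.
   - *Discard mode.* Query all remaining clients at $w^k$ for $B$ rounds. Let $u^k$ be the average of the $B$ per-round means.
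   - *Anchor mode.* Spend one round collecting reports $g_i^{\rm new}$ at $w^k$. In each of the next $B$ rounds, draw a fresh fair sign $s_i$ for each remaining client. Query it at $w^k$ if $s_i=1$ and at $w^0$ otherwise, obtaining $g_i$. Set
$$u^k=\hat G+\frac1{nB}\sum_{\text{rounds}}\ \sum_{i\text{ present}}s_i\,(2g_i-g_i^{\rm new}-g_i^{\rm old}).\tag{1}$$
4. Return a uniformly random point among $w^0,\dots,w^{K-1}$.

**The anchor.** Let $M_h=2^hb$ for $0\le h\le H$, where $H$ is maximal with $4M_H\le t$. Query every client at $w^0$ for $b+M_H\le t/2$ rounds.

Among the first $b$ reports of client $i$, let $c_i$ be the one that is the center of the smallest ball containing more than half of them. Call the later reports $x_{i1},\dots,x_{i\ell_i}$, and put $y_{is}=x_{is}-c_i$. Define
$$m_h=\#\{i:\ell_i<M_h\},\qquad v_h=\sigma\sqrt{n/M_h}.$$
When $1\le m_h\le\sqrt n$, also define $a_h=\lceil\log(en/m_h^2)\rceil$ and $r_h=\sigma\sqrt{a_h/M_h}$.

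A pair $0\le I\le J\le H$ is *admissible* if $1\le m_h\le\sqrt n$ for all $I<h\le J$. Choose an admissible pair minimizing
$$U(I,J)=m_I\zeta+\sum_{I<h\le J}m_hr_h+v_J.\tag{2}$$
Let $\psi_{I-1}=0$, let $\psi_h=\operatorname{clip}_{\sigma^2/r_{h+1}}$ for $I\le h<J$, and let $\psi_J$ be the identity. With $p_i=\min\{1,\ell_i/M_I\}$, set
$$X_{ih}=\frac1{M_h}\sum_{s\le M_{h-1}}\big[\psi_{h-1}(y_{i,s+M_{h-1}})-\psi_{h-1}(y_{is})\big],$$
$$Y_i=p_ic_i+\sum_{h=I}^J\frac1{M_h}\sum_{s\le\min(\ell_i,M_h)}(\psi_h-\psi_{h-1})(y_{is})+\sum_{\substack{I<h\le J\\M_h\le\ell_i}}\operatorname{clip}_{3r_h}(X_{ih}),\qquad\hat G=\frac{\sum_iY_i}{\sum_ip_i}.\tag{3}$$

Here $X_{ih}$ is the change in a truncated mean when the sample size doubles. It is symmetric, so clipping it adds no bias. Clipping does bound what a client can withhold by leaving. For oblivious dropout, a weighted sample mean replaces (3); see Appendix C.3.

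## 4 Theoretical Comparison of Oblivious and Reactive Dropout

**Term A: Sampling Noise.** Without departures, $t$ rounds of minibatch SGD give error of order
$$\Phi_1(t)=\frac{L\Delta}t+\sigma\sqrt{\frac{L\Delta}{nt}}.$$

**Terms B and C: Participation Bias and Delay.** Discarding the absent clients costs $\rho(t)^2\zeta^2$. Freezing their gradients costs $\rho(t)L\Delta$. The server can choose the cheaper option and can also stop early, so we define
$$\Phi_2(t)=\min\{\rho(t)^2\zeta^2,\ \rho(t)L\Delta\},\qquad\Phi=\min_{1\le t\le T}\big[\Phi_1(t)+\Phi_2(t)\big].$$

**Term D: Selection.** Suppose the gradient of the $j$-th leaver is shifted by $\theta_j$. Under Gaussian noise, the chi-square divergence that this produces in its reports is $\chi_j^2$, where
$$\chi_j=\big(e^{N_j\theta_j^2/\sigma^2}-1\big)^{1/2}.$$
Maximizing over $0\le\theta_j\le\zeta$, define
$$\Psi_{\rm obl}=\max\Big\{\frac1n\sum_j\theta_j:\ \sum_j\chi_j^2\le1\Big\},\qquad\Psi_{\rm rea}=\max\Big\{\frac1n\sum_j\theta_j:\ \sum_j\chi_j\le\sqrt n\Big\}.\tag{4}$$
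The first quantity is the ordinary cost of having few samples from the leavers. Reactivity replaces the Euclidean unit ball by the $\ell_1$ ball that circumscribes it. For $\zeta=\infty$, Lemma 3 gives
$$\Psi_{\rm obl}\asymp\frac\sigma n\Big(\sum_{j\le n}\frac1{N_j}\Big)^{1/2},\qquad\Psi_{\rm rea}\asymp\frac\sigma n\sum_{j\le\sqrt n}\sqrt{\frac{\log(e\sqrt n/j)}{N_j}}.\tag{5}$$

**Convergence rate.** These terms account for the whole minimax error.

**Theorem 1 (Minimax Rate).** Under Assumptions 1–5, for $\star\in\{\mathrm{obl},\mathrm{rea}\}$,
$$\boxed{\ \mathcal E_\star\asymp\min\{L\Delta,\ \Phi+\Psi_\star^2\}\ }$$
Moreover, ARC with target $\epsilon$ and the anchor for type $\star$ has error $O(\epsilon)$ on every retention curve with $\Phi+\Psi_\star^2\le\epsilon$.

The upper bound is proved in Appendices C and D, and the lower bound in Appendix E. With strong convexity, selection becomes the leading term.

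**Theorem 2 (Strongly Convex Rate).** Let $\zeta=\infty$, and restrict $F$ to be $(L/\kappa)$-strongly convex. Suppose $n\ge12\kappa^2$ and $N_1\ge100\kappa b$. The minimax error $\mathcal E^{\rm sc}_{\rm rea}$ over this class satisfies
$$c\min\{L\Delta,\Psi_{\rm rea}^2\}\le\mathcal E^{\rm sc}_{\rm rea}\le C_\kappa\big(\Psi_{\rm rea}^2+L\Delta e^{-N_1/(64\kappa)}\big),$$
where $c>0$ is universal and $C_\kappa$ depends only on $\kappa$. The lower bound holds for every $\zeta$.

The proof is in Appendix F.

## 5 Results for Specific Dropout Patterns

Table 1 evaluates (5) in three cases. In a *single wave*, $k$ of the $N_j$ equal $M$ and the others equal $T$. Under *steady attrition*, $N_j=\min\{T,\lceil2jT/n\rceil\}$ with $T\ge2bn$, so half of the clients leave at an even pace.

**Table 1.** Order of $\Psi_\star^2$ for $\zeta=\infty$.

| Pattern | Oblivious | Reactive |
|---|---|---|
| No dropout | $\sigma^2/(nT)$ | $\sigma^2/(nT)$ |
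| Single wave, $T\to\infty$ | $\sigma^2k/(n^2M)$ | $\sigma^2k^2\log(1+n/k^2)/(n^2M)$ |
| Steady attrition | $\sigma^2\log n/(nT)$ | $\sigma^2/(\sqrt n\,T)$ |

**1. Staleness against participation bias.** For a single wave with $\rho=k/n$ and $T\to\infty$,
$$\Phi\to\min\{\Phi_1(M),\ \rho^2\zeta^2,\ \rho L\Delta\}.$$
The three entries correspond to stopping, discarding and freezing. No algorithm improves on the best of them by more than a constant. Freezing at the *initial* model, as ARC does, is already optimal in the worst case.

**2. The worst-case price of reactivity is $\Theta(\sqrt n)$.** Theorem 1 and Lemma 3 give $\mathcal E_{\rm rea}\lesssim\sqrt n\,\mathcal E_{\rm obl}$ for all parameters. For the converse, take a wave with $k=\lfloor\sqrt n\rfloor$, $T\ge nM$, $\zeta=\infty$ and $L\Delta=\sigma^2/(nM)$. Then $\mathcal E_{\rm rea}\asymp L\Delta$, while $\mathcal E_{\rm obl}\lesssim L\Delta/\sqrt n$. In this example a vanishing fraction of the clients leaves, yet unlimited further training gains only a constant factor.

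**3. Linear speedup fails.** Under steady attrition with $n\ge12\kappa^2$ and large $T$, Theorem 2 gives the rate $\sigma^2/(\sqrt n\,T)$. The lower bound uses only the objectives $\frac L2w^2+\mu_iw$. By Lemma 3(b), it holds whenever $\zeta\gtrsim\sigma n^{1/4}/\sqrt T$.

On these same objectives, the output $-\hat G/L$ has error $O(\sigma^2\log n/(nT))$ under oblivious dropout. If $\zeta=0$, it has error $O(\sigma^2/(nT))$ even under reactive dropout (Theorem 3). The polynomial loss therefore requires both heterogeneity and reactivity, and any fixed $\zeta>0$ eventually triggers it.

## 6 Conclusion

We determined the minimax error of non-convex heterogeneous FL with permanent dropout, up to universal constants. The choice between staleness and participation bias is unavoidable. When departures react to training, a selection error is unavoidable as well.

The results require a logarithmic initial period without departures and a constant fraction of survivors. The lower bound for $\Phi$ uses high dimension, and the constants in Theorem 2 are not optimized in $\kappa$. If a client may abandon a job after inspecting the model it was sent, our lower bounds still apply, but the optimal rate remains open.

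## Appendix A: Useful Lemmas

Write $\mu_i=\nabla F_i(w^0)$ and $\bar\mu=\nabla F(w^0)$. We use two published inequalities.

- **Bernstein's inequality in Hilbert space** (a consequence of [21, Theorem 3.4]). Let $Z_s$ be independent centered vectors with $\|Z_s\|\le\beta$ and $\sum_s\mathbb E\|Z_s\|^2\le v$. Then $\Pr(\|\sum_sZ_s\|\ge x)\le2\exp\big(-x^2/(2v+2\beta x/3)\big)$.
- **Overlap bound** ([22, Lemma 2.6] and Jensen's inequality). If $\mathbb Q\ll\mathbb P$, then $\int\min(d\mathbb P,d\mathbb Q)\ge1/\big(2\,\mathbb E_{\mathbb P}(d\mathbb Q/d\mathbb P)^2\big)$.

**Lemma 1 (Descent).** If $w^+=w-u/(2L)$, then
$$\|\nabla F(w)\|^2+\tfrac12\|u\|^2\le4L\big(F(w)-F(w^+)\big)+\|u-\nabla F(w)\|^2.$$

*Proof.* Smoothness gives $4L(F(w)-F(w^+))\ge2\langle\nabla F(w),u\rangle-\frac12\|u\|^2$. Now use $2\langle x,u\rangle=\|x\|^2+\|u\|^2-\|u-x\|^2$. ∎

**Lemma 2 (Centers).** The variable $V=1+\max_i\|c_i-\mu_i\|^2/\sigma^2$ satisfies $\mathbb EV^2\lesssim1$.

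*Proof.* Let $x\ge4$. Suppose more than half of the first $b$ reports of client $i$ lie within $x\sigma$ of $\mu_i$. Then the ball defining $c_i$ has radius at most $2x\sigma$ and contains one of these reports. Hence $\|c_i-\mu_i\|\le3x\sigma$.

By Chebyshev's inequality and a union bound over subsets, the supposition fails with probability at most $2^bx^{-b}$. Since $n\le2^b$ and $b\ge5$,
$$\Pr\big(\max_i\|c_i-\mu_i\|>3x\sigma\big)\le(4/x)^5.$$
This tail bound gives a bounded fourth moment. ∎

**Lemma 3 (Properties of $\Psi$).**

(a) The vector with $\theta_j=\min\{\zeta,\frac\sigma4\sqrt{\log(e\sqrt n/j)/N_j}\}$ for $j\le\sqrt n$, and $\theta_j=0$ otherwise, is feasible for $\Psi_{\rm rea}$.

(b) For every integer $k\in[\sqrt n,n]$, we have $n\Psi_{\rm rea}\ge\min\{k\zeta,\sigma\sqrt{n/(2N_k)}\}$.

(c) We have $\Psi_{\rm rea}^2\le2\sqrt n\,\Psi_{\rm obl}^2$. If $\zeta=\infty$, then (5) holds.

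*Proof.* (a) Here $\chi_j^2\le(e\sqrt n/j)^{1/16}-1\le e\sqrt n/(16j)$. Therefore $\sum_j\chi_j\le\frac12\sqrt{en}\le\sqrt n$.

(b) Take $\theta_j=\min\{\zeta,\frac\sigma k\sqrt{n/(2N_k)}\}$ for $j\le k$, and zero otherwise. Then $\chi_j^2\le e^{n/(2k^2)}-1\le n/k^2$.

(c) The constraint $\sum_j\chi_j^2\le1$ implies $\sum_jN_j\theta_j^2\le\sigma^2$, and it follows from $\sum_jN_j\theta_j^2\le\sigma^2/2$. Maximizing over these ellipsoids gives the first formula in (5).

If $\theta$ is feasible for $\Psi_{\rm rea}$, then
$$\sum_jN_j\theta_j^2/\sigma^2=\sum_j\log(1+\chi_j^2)\le\sum_j\chi_j\le\sqrt n.$$
So $\theta/(\sqrt2n^{1/4})$ is feasible for $\Psi_{\rm obl}$, which proves the comparison.

For the second formula in (5), part (a) gives the lower bound. For the upper bound, write $\theta_j=\sigma\sqrt{\log(1+\chi_j^2)/N_j}$. By rearrangement we may take $\chi_j$ nonincreasing, so $\chi_j\le\sqrt n/j$. This bounds the terms with $j\le\sqrt n$ as claimed. The other terms sum to at most $\sigma\sqrt{n/N_{\lfloor\sqrt n\rfloor}}\le2\sigma\sum_{j\le\sqrt n}N_j^{-1/2}$. ∎

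## Appendix B: Proof of Proposition 1

ACE fills its cache at $w^0$, takes one step, and sends $w^1$ to all clients. At each later iteration $t$, one client returns a gradient at the last model it received. The server replaces that client's entry, sets $w^{t+1}=w^t-\eta u^t$ with $u^t$ the cache average, and sends $w^{t+1}$ to that client.

Let the noise be $\pm\sigma$ with equal probabilities. The schedule repeats a cycle of $2n-1$ slots. Each client $i<n$ is assigned two consecutive slots. It always reports in the first. It reports in the second if its noise was $-\sigma$, and otherwise client $n$ takes that slot. The last slot of the cycle goes to client $n$.

After the first cycle, the cached noise of a client $i<n$ has mean $\sigma/2$, except at its first slot, where the mean is zero. The cached noise of client $n$ has mean zero, because only the other clients' samples determine when it reports. So the average cached noise $\bar e^t$ has nonnegative mean for all $t$, and $\mathbb E\bar e^t\ge(n-2)\sigma/(2n)\ge\sigma/4$ for $t\ge2n$.

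Let $\epsilon=\frac1S\sum_{t<S}\mathbb E(w^t)^2$, and choose $S'\in[S/2,S)$ with $\mathbb E(w^{S'})^2\le3\epsilon$. If $w^{t-\tau_i^t}$ is the model behind the $i$-th cache entry, then
$$\bar e^t=u^t-\frac1n\sum_iw^{t-\tau_i^t}.$$
Sum this over $t<S'$. The terms $u^t$ telescope to $-w^{S'}/\eta_S$. Each $w^s$ with $s\ge2$ is behind at most one cache entry, and every entry lasts at most $2n$ iterations. Since $w^0=0$ and $\mathbb E|w^1|\le\sqrt{S\epsilon}$,
$$(S/2-2n)\frac\sigma4\le\frac{\sqrt{3\epsilon}}{\eta_S}+2S\sqrt\epsilon+2n\sqrt{S\epsilon}.$$
Dividing by $S$ gives $\liminf\sqrt\epsilon\ge\sigma/16$. ∎

## Appendix C: Theorem on Selection Error (Term D)

**Theorem 3 (Anchor).** For $4b\le t\le T$, the anchor for type $\star$ uses at most $t/2$ rounds and satisfies
$$\mathbb E\|\hat G-\bar\mu\|^2\lesssim\Psi_\star^2+\frac{\sigma^2}{nt}.$$

### C.1 The Choice of Levels

**Lemma 4.** On every run, the minimum of (2) is at most the deterministic number $U^*=C(n\Psi_{\rm rea}+\sigma\sqrt{n/t})$, for a universal $C$.

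*Proof.* The counts $m_h$ are nondecreasing, and $m_0=0$. By Assumption 5,
$$j\le m_h\ \Longrightarrow\ N_j<b+M_h\le2M_h.\tag{6}$$

Let $J$ be the largest $h\le H$ with $m_h\le\sqrt n$ or $m_h\zeta\le v_h$. If $J=H$, then $v_J\le\sigma\sqrt{8n/t}$. Otherwise Lemma 3(b) with $k=m_{J+1}$, together with (6), gives $n\Psi_{\rm rea}\ge v_{J+1}/2$. In both cases $v_J$ has the required size. If $m_J\zeta\le v_J$, the pair $(J,J)$ proves the lemma.

Suppose instead that $m_J\le\sqrt n$. Put $r_h=\infty$ when $m_h=0$, and let $I$ be the largest $h\le J$ with $r_h\ge\zeta$. The pair $(I,J)$ is admissible, and $r_{h+1}\le r_h/\sqrt2$ for $h<J$.

Let $\theta$ be the vector in Lemma 3(a). If $j\le m_h$ and $h\le J$, then $\log(e\sqrt n/j)\ge a_h/4$. With (6) this gives $\theta_j\ge\frac1{12}\min\{\zeta,r_h\}$. Now write
$$m_I\zeta+\sum_{I<h\le J}m_hr_h=\sum_{j\le m_J}\Big[\zeta\mathbf 1\{j\le m_I\}+\sum_{I<h\le J:\ m_h\ge j}r_h\Big].$$
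If $j\le m_I$, the bracket is at most $5\zeta$, and $\theta_j\ge\zeta/12$. If $j>m_I$, let $h$ be the first level with $m_h\ge j$. The bracket is then at most $4r_h$, and $\theta_j\ge r_h/12$. The total is at most $60\sum_j\theta_j\le60n\Psi_{\rm rea}$. ∎

### C.2 Proof of Theorem 3 for Reactive Dropout

Give each client a tape of $b+M_H$ independent gradients at $w^0$, drawn in advance and reported in order. Let $\mathcal H$ be the history of the anchor phase. Departures depend only on entries already read. Hence, given $\mathcal H$, the unread entries are independent and have their original laws. The quantities $I,J,m_h,r_h,c_i,\ell_i$ are $\mathcal H$-measurable.

Let $Z_i$ be $Y_i$ computed from the complete tape, that is, with $\ell_i=M_H$ and $p_i=1$, but with the same $I$, $J$ and $r_h$. Let $W_i=(Z_i-\mu_i)-(Y_i-p_i\mu_i)$. Then
$$\Big(\sum_ip_i\Big)(\hat G-\bar\mu)=\sum_i(Z_i-\mu_i)-\sum_iW_i-\sum_i(1-p_i)(\mu_i-\bar\mu).\tag{7}$$
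We have $\sum_ip_i\ge n/4$. The last sum in (7) has norm at most $m_I\zeta\le U^*$. It remains to bound the other two sums by $O(U^*)$ in $L^2$.

**Complete tapes.** Let $R_{ih}=M_h^{-1}\sum_{s\le M_h}\psi_h(y_{is})$. For $I<h\le J$,
$$R_{ih}-R_{i,h-1}=\frac1{M_h}\sum_{s\le M_h}(\psi_h-\psi_{h-1})(y_{is})+X_{ih}.$$
Let $\bar x_{ih}$ be the mean of $x_{i1},\dots,x_{iM_h}$. Telescoping gives
$$Z_i=\bar x_{iJ}-\sum_{I<h\le J}\big(X_{ih}-\operatorname{clip}_{3r_h}X_{ih}\big).$$
The level $J$ is random, but $v_J\le U^*$ on every run. Summing over all levels with this property gives
$$\Big\|\sum_i(\bar x_{iJ}-\mu_i)\Big\|_{L^2}\le\sum_{h:\ v_h\le U^*}v_h\le4U^*.$$

Next fix deterministic integers $1\le h\le H$ and $a\ge1$, and let $r=r_{h,a}=\sigma\sqrt{a/M_h}$. Let $X_i^{h,a}$ be $X_{ih}$ computed from the complete tape, with $\operatorname{clip}_{\sigma^2/r}$ in place of $\psi_{h-1}$.

Given $c_i$, the vector $M_hX_i^{h,a}$ is a sum of $M_h/2$ independent symmetric vectors. Each has norm at most $2\sigma^2/r$. Each has second moment at most $2\sigma^2$, because clipping is 1-Lipschitz. For $x\ge3$, Bernstein's inequality gives
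$$\Pr(\|X_i^{h,a}\|\ge xr)\le2\exp\Big(-\frac{ax^2}{2+4x/3}\Big)\le2e^{-ax/2}.$$
Integrating, $\mathbb E(\|X_i^{h,a}\|-3r)_+^2\le16r^2e^{-3a/2}$. The vectors $X_i^{h,a}-\operatorname{clip}_{3r}X_i^{h,a}$ are symmetric and independent across clients. Their sum $S_{h,a}$ therefore satisfies
$$\|S_{h,a}\|_{L^2}\le4\sqrt n\,r_{h,a}e^{-3a/4}.$$

Since $m_h\ge\sqrt n\,e^{-a_h/2}$ and $m_hr_h\le U^*$, every pair $(h,a_h)$ used by the algorithm lies in the deterministic set
$$\mathcal S=\{(h,a):\sqrt n\,r_{h,a}e^{-a/2}\le U^*\}.$$
For fixed $a$, the numbers $r_{h,a}$ decrease geometrically in $h$. Thus
$$\sum_{(h,a)\in\mathcal S}\|S_{h,a}\|_{L^2}\le16U^*\sum_{a\ge1}e^{-a/4}\lesssim U^*.$$
Together these bounds give $\|\sum_i(Z_i-\mu_i)\|_{L^2}\lesssim U^*$.

**Missing reports.** From (3),
$$W_i=\frac1{M_I}\sum_{\ell_i<s\le M_I}\big[\psi_I(y_{is})-(\mu_i-c_i)\big]+\sum_{\substack{I<h\le J\\\ell_i<M_h}}\Big[\frac1{M_h}\sum_{\ell_i<s\le M_h}(\psi_h-\psi_{h-1})(y_{is})+\operatorname{clip}_{3r_h}X_{ih}\Big].$$
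Condition on $\mathcal H$. An unread $y=y_{is}$ has mean $\mu_i-c_i$ and satisfies $\mathbb E\|y\|^2\le V\sigma^2$. Since $(z-\beta)_+\le z^2/(4\beta)$, clipping $y$ at radius $\sigma^2/r$ moves its mean by at most $Vr/4$. The clipped vector has variance at most $\sigma^2$.

The bracket at level $h$ therefore has conditional $L^2$ norm at most
$$Vr_h/2+2\sigma/\sqrt{M_h}+3r_h\le6Vr_h,$$
and it occurs for $m_h$ clients.

If $I<J$, the first sum in $W_i$ has conditional $L^2$ norm at most $Vr_{I+1}/4+\sigma/\sqrt{M_I}\le2Vr_{I+1}$. It occurs for at most $m_{I+1}$ clients. If $I=J$, these first sums are centered and independent, and their total has conditional $L^2$ norm at most $v_J$.

By Minkowski's inequality, $\sum_iW_i$ has conditional $L^2$ norm at most $8VU^*$. Lemma 2 and (7) complete the proof. ∎

### C.3 Proof of Theorem 3 for Oblivious Dropout

Query all clients at $w^0$ for $\lfloor t/2\rfloor$ rounds. Let $\bar x_i$ be the mean of the $\ell_i$ reports of client $i$. Return $\hat G=\sum_ip_i\bar x_i/\sum_ip_i$, where $p\in[0,1]^n$ minimizes
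$$\zeta\sum_i(1-p_i)+\sigma\Big(\sum_ip_i^2/\ell_i\Big)^{1/2}\quad\text{subject to}\quad\sum_ip_i\ge n/4.\tag{8}$$
The weights do not depend on the samples, so $\|\hat G-\bar\mu\|_{L^2}$ is at most $4/n$ times the value of (8).

To bound this value, let $\theta_j=\min\{\zeta,\lambda/N_j\}$, with $\lambda$ chosen so that $\sum_jN_j\theta_j^2=\sigma^2/2$. If no such $\lambda$ exists, take $\lambda=\infty$. This vector is feasible for $\Psi_{\rm obl}$. The weights $p'_j=N_j\theta_j/\lambda\in[0,1]$ satisfy
$$\zeta\sum_j(1-p'_j)\le\sum_j\theta_j,\qquad\sigma\Big(\sum_j(p_j')^2/N_j\Big)^{1/2}=\frac{\sqrt2}\lambda\sum_jN_j\theta_j^2\le\sqrt2\sum_j\theta_j.$$
Give weight $p_j'$ to the client with the $j$-th smallest lifetime, and raise it to 1 if $N_j=T$. That client has at least $\min\{N_j,t/3\}$ reports. Hence (8) is at most $3n\Psi_{\rm obl}+\sigma\sqrt{3n/t}$. ∎

## Appendix D: Convergence Rate of ARC

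The output $w^0$ always has error at most $2L\Delta$. This gives the first bound in Theorem 1 and covers the case $K=0$. Assume now that $\Phi+\Psi_\star^2\le\epsilon$ and $K\ge1$.

**Parameters.** Let $t^*$ attain the minimum in $\Phi$. Then $t\le\max\{t^*,4b\}\le T$. Since $\rho(4b)=0$ and $\Phi_2$ is nondecreasing, $\Phi_2(t)\le\epsilon$. Write $\rho=\rho(t)$. By the rule that selects the mode, $\rho^2\zeta^2\le\epsilon$ in discard mode and $\rho\le\epsilon/(L\Delta)\le1/K$ in anchor mode.

From $\Phi_1(t)\le\epsilon$ we get $t\ge8K$ and $B\ge t\epsilon/(L\Delta)$. Hence
$$\frac{L\Delta}K\le16\epsilon,\qquad\frac{\sigma^2}{nt}\le\frac{\sigma^2}{nB}\le\epsilon.$$
The $K$ steps use at most $K(B+1)\le t/2$ rounds, so ARC finishes by round $t$.

**Discard mode.** The set of reporters in a round is fixed before that round's samples are drawn, and it has at least $n/4$ members. The noise in $u^k$ is therefore a martingale sum with second moment at most $4\sigma^2/(nB)$. The bias has norm at most $4\rho\zeta$. Thus $\mathbb E\|u^k-\nabla F(w^k)\|^2\le40\epsilon$. Summing Lemma 1 gives $\mathbb E\|\nabla F(\hat w)\|^2\le104\epsilon$.

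**Anchor mode.** Let $e_i,e_i^{\rm new},e_i^{\rm old}$ be the noises in $g_i,g_i^{\rm new},g_i^{\rm old}$. For either value of $s_i$,
$$s_i(2g_i-g_i^{\rm new}-g_i^{\rm old})=\nabla F_i(w^k)-\nabla F_i(w^0)+s_i(2e_i-e_i^{\rm new}-e_i^{\rm old}).$$
Substituting in (1) gives
$$u^k-\nabla F(w^k)=A^k+C^k+(\hat G-\bar\mu).$$
Here $A^k$ collects the noise terms, and $-C^k$ collects the gradient differences of the absent clients.

Signs and samples are drawn after each round's departures. So the summands of $A^k$ are conditionally centered and mutually orthogonal, whatever the environment does. Each has second moment at most $8\sigma^2$ before normalization. Therefore
$$\mathbb E\|A^k\|^2\le\frac{8\sigma^2}{nB},\qquad\|C^k\|\le\rho L\|w^k-w^0\|.\tag{9}$$
By Cauchy–Schwarz and $\rho K\le1$,
$$3\sum_{k<K}\|C^k\|^2\le\frac38\rho^2K^2\sum_{k<K}\|u^k\|^2\le\frac12\sum_{k<K}\|u^k\|^2.$$
This is absorbed by the left side of Lemma 1, summed over $k$. By Theorem 3,
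$$\mathbb E\|\nabla F(\hat w)\|^2\le\frac{4L\Delta}K+\frac{24\sigma^2}{nB}+3\mathbb E\|\hat G-\bar\mu\|^2\lesssim\epsilon.\qquad∎$$

## Appendix E: Lower Bounds

We prove $\mathcal E_\star\gtrsim\min\{L\Delta,\Psi_\star^2\}$ and $\mathcal E_{\rm obl}\gtrsim\min\{L\Delta,\Phi\}$. Since $\mathcal E_{\rm rea}\ge\mathcal E_{\rm obl}$, these complete the proof of Theorem 1.

### E.1 Selection (Term D)

Let $d=1$ and $F_i(w)=\frac L2w^2+\mu_iw$, with additive $\mathcal N(0,\sigma^2)$ noise. Subtracting $Lw$ from a report leaves a *residual* with law $\mathcal N(\mu_i,\sigma^2)$. The output is a function of the residuals, the departures and the server's coins.

**Groups.** Let $\theta$ attain $\Psi_\star$. In the oblivious case, take $\mathcal J=\{1,\dots,n\}$ and $n_j=1$. In the reactive case, let $\mathcal J$ index the $\lfloor n/2\rfloor$ largest $\theta_j$, and take $n_j=\lfloor\chi_j\sqrt n/2\rfloor+1$. In both cases,
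$$\sum_{j\in\mathcal J}n_j\le n,\qquad\sum_{j\in\mathcal J}\frac{\chi_j^2}{n_j}\le2,\qquad\vartheta:=\frac1n\sum_{j\in\mathcal J}\theta_j\ge\frac{\Psi_\star}3.$$
Keeping the $n_j$ fixed, scale $\theta$ down until $\vartheta^2=\min\{L\Delta,\Psi_\star^2/9\}$. Form disjoint groups of clients with sizes $n_j$. One member of group $j$ leaves after round $N_j$, and all other clients stay. We reveal the leaver's identity even if $N_j=T$.

For a member $i$ of group $j$, let $\Lambda_i$ be the likelihood ratio of its first $N_j$ residuals under mean $\theta_j$ against mean $0$.

**Two scenarios.**

- Under $\mathbb P$, all $\mu_i$ are zero. After round $N_j$, the environment removes member $i$ of group $j$ with probability proportional to $\Lambda_i$.
- Under $\mathbb Q$, the leaver of each group $j$ is chosen uniformly in advance and has $\mu_i=\theta_j$. All other $\mu_i$ are zero.

Both satisfy Assumptions 1–5. Scenario $\mathbb Q$ is a mixture of oblivious instances, and $\mathbb P$ is oblivious when every $n_j=1$.

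**The scenarios are hard to distinguish.** Let $\varphi$ be the mean-zero density of the residuals of group $j$ through round $N_j$. The joint density of these residuals and the leaver $i$ is $\varphi\Lambda_i/\sum_{i'}\Lambda_{i'}$ under $\mathbb P$, and $\varphi\Lambda_i/n_j$ under $\mathbb Q$. All other residuals have the same law in both scenarios. Hence
$$\frac{d\mathbb Q}{d\mathbb P}=\prod_{j\in\mathcal J}\Big(\frac1{n_j}\sum_{i\in\text{group }j}\Lambda_i\Big).$$
The identities of the leavers have cancelled.

Under $\mathbb P$, the $\Lambda_i$ are independent, and those in group $j$ have mean $1$ and variance $\chi_j^2$. So
$$\mathbb E_{\mathbb P}(d\mathbb Q/d\mathbb P)^2=\prod_{j\in\mathcal J}(1+\chi_j^2/n_j)\le e^2.$$
The global gradients in the two scenarios are $Lw$ and $Lw+\vartheta$. Their squares sum to at least $\vartheta^2/2$ at every $w$. By the overlap bound, one scenario has expected error at least $\vartheta^2/(8e^2)$. ∎

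### E.2 Noise, Bias and Delay (Terms A, B and C)

We append a long ramp to the chain of [19]. Only the clients who leave know what lies at the far end of the ramp, and they leave before the server reaches it.

**The chain.** Let $\alpha(z)=0$ for $z\le\frac12$, and $\alpha(z)=\exp(1-(2z-1)^{-2})$ otherwise. Let $\beta(z)=\sqrt e\int_{-\infty}^ze^{-y^2/2}dy$. Both functions are nonnegative, nondecreasing and bounded, with bounded first and second derivatives. Also $\alpha(z)\beta'(y)\ge1$ for $z\ge1$ and $|y|\le1$.

Fix an integer $K\ge1$. Let $q(0)=0$, and let $-q'$ be the even, continuous, piecewise linear function that equals $0$ on $[0,\frac12]$, equals $1$ on $[1,2K]$, and equals $0$ on $[2K+1,\infty)$. With $z_0=1$, define on $\mathbb R^K$
$$G(z)=\sum_{k=1}^K\big[\alpha(-z_{k-1})\beta(-z_k)-\alpha(z_{k-1})\beta(z_k)\big]+q(z_K).$$
Then $|G|=O(K)$ and $\|\nabla G\|=O(\sqrt K)$. The gradient is $O(1)$-Lipschitz, because only adjacent coordinates interact. Every term has nonpositive partial derivatives. Taking the first $k$ with $|z_k|<1$, or $k=K$ if there is none, shows that
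$$|z_K|\le2K\ \Longrightarrow\ \partial_kG(z)\le-1\text{ for some }k\text{ with }|z_k|\le2K.\tag{10}$$

**Two objectives.** Let $o_1,\dots,o_K$ be a uniformly random orthonormal frame in $\mathbb R^d$, and let $z_k(x)=\langle o_k,x\rangle$. For $R\ge K$, let $\omega(x)\in[0,1]$ be a fixed smooth function of $\|x\|/R$ that equals $1$ for $\|x\|\le2R$ and $0$ for $\|x\|\ge3R$.

There is a number $\Gamma=O(\sqrt K)$, with $\Gamma\ge1$, that bounds the gradient of $\omega(x)G(z(x))$ for every $R\ge K$. Take $R=8K\Gamma$. Let $P(0)=0$ and $P'(y)=\operatorname{sign}(y)\min\{1,(|y|/K-1)_+\}$. Define
$$f(x)=\omega(x)G(z(x))+\tfrac12(\|x\|-R)_+^2,\qquad\Pi(x)=\omega(x)P(z_K(x)).$$
By the product rule and $0\le P(y)\le|y|$, there is a universal $C_0\ge1$ such that:

- $f$ is $C_0$-smooth and $f(0)-\inf f\le C_0K$;
- $\Pi$ is $(C_0/K)$-smooth, $\|\nabla\Pi\|\le C_0$, and $\Pi\ge\Pi(0)=0$.

If $\|x\|\ge R+2\Gamma$, the radial term gives $\|\nabla f(x)\|\ge1$. If $\|x\|<R+2\Gamma$ and $|z_K(x)|\le2K$, then (10) gives some $k$ with
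$$\langle o_k,\nabla f(x)\rangle\le-1+4K\Gamma/R=-\tfrac12.$$
In the remaining case, $\|\nabla\Pi(x)\|=1$. Therefore, for every $x$,
$$\|\nabla f(x)\|^2+\|\nabla(f+\Pi)(x)\|^2\ge\tfrac14.\tag{11}$$

**The oracle.** Let $k(x)$ be the largest $k$ with $|z_k(x)|>\frac12$, or $0$ if there is none. Let $f_{[k]}$ be $f$ with $o_{k+1},\dots,o_K$ replaced by zero. For $\xi\sim\operatorname{Bernoulli}(p)$ and $k=k(x)$, set
$$g(x;\xi)=\nabla f_{[k]}(x)+\frac\xi p\big(\nabla f(x)-\nabla f_{[k]}(x)\big).$$
If $k<K$, then $\nabla f(x)=\nabla f_{[k+1]}(x)$, and only one term of $G$ contributes to the difference. If $k=K$, the difference is zero. So $g$ is unbiased and, after enlarging $C_0$, has variance at most $C_0^2(1-p)/p$.

**Parameters.** Let $\epsilon=\min\{L\Delta,\Phi\}$, and set
$$K=\lceil64L\Delta/\epsilon\rceil,\qquad\gamma^2=\frac\epsilon{130C_0^2},\qquad p=\min\{1,C_0^2\gamma^2/\sigma^2\}.$$
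Let $t\le T$ be maximal with $\Phi_2(t)<\Phi/2$. It exists because $\Phi_2(1)=0$. Then $\Phi_1(t)\ge\epsilon/2$, so $t\le4L\Delta/\epsilon$ or $nt\le16\sigma^2L\Delta/\epsilon^2$. In either case,
$$\min\{t,\ pnt\}\le K/4.\tag{12}$$

Client $j$ has lifetime $N_j$. In instance 0, every client holds $f$ with oracle $g$. If $t<T$, let $\rho=\rho(t+1)$ and define instance 1 as follows. The $\rho n$ clients with $N_j\le t$ hold $f+\Pi/\rho$ with oracle $g+\nabla\Pi/\rho$, and the others are unchanged. Its global objective is $f+\Pi$. Since $\Phi_2(t+1)\ge\epsilon/2$, we have $\rho K\ge1$ and $C_0\gamma/\rho\le\zeta$.

Rescale each objective $\tilde f$ to $w\mapsto(\gamma^2/\ell)\tilde f(\ell w/\gamma)$, where $\ell=L/(2C_0)$. This multiplies gradients by $\gamma$. The smoothness is at most $L$, the gap is at most $2C_0^2K\gamma^2/L\le\Delta$, the variance is at most $\sigma^2$, and the heterogeneity is at most $\zeta$. We continue in the unscaled variable $x$.

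**Slow progress.** Draw the Bernoulli variables for all clients and rounds in advance, and use them in both instances. Let $\nu_s$ count the rounds among the first $s$ that contain a success. By (12) and Markov's inequality, $\Pr(\nu_t\ge K)\le\frac14$.

Consider an ideal run in which round $s\le t$ is answered by $g$ with every $o_k$, $k>\nu_s$, replaced by zero. If $t=T$, count the output as a query in round $T+1$. Given the Bernoulli variables and the server's coins, the queries in round $s+1$ depend only on the vectors $o_k$ with $k\le\nu_s$. For such a query with $\|x\|\le3R$, and for $k>\nu_s$, Chebyshev's inequality gives
$$\Pr\big(|z_k(x)|>\tfrac12\big)\le36R^2/(d-K).$$
There are at most $K(nt+1)$ such events. Choose $d$ so large that their union has probability at most $\frac14$.

With probability at least $\frac12$, none of these events occurs and $\nu_t<K$. On this event both real runs agree with the ideal run through round $t$, by induction over rounds. Indeed, a query with $\|x\|>3R$ receives a reply that does not depend on the frame or the instance. Any other query in round $s$ has $k(x)\le\nu_{s-1}<K$, so $\nabla\Pi(x)=0$. Its reply uses only $o_1,\dots,o_{k(x)}$ if $\xi=0$. If $\xi=1$, it also uses $o_{k(x)+1}$, and then $k(x)+1\le\nu_s$.

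If $t=T$, the output on this event has $\|x\|>3R$ or $|z_K(x)|\le\frac12$, so $\|\nabla f(x)\|\ge\frac12$. If $t<T$, all clients that differ between the two instances leave by the end of round $t$. The two outputs then coincide, and (11) applies.

In both cases, averaging over the frame shows that some instance has expected error at least $\gamma^2/16\gtrsim\epsilon$. ∎

## Appendix F: Proof of Theorem 2

The instances of Appendix E.1 are $L$-strongly convex, which gives the lower bound. For the upper bound, the server uses $N_1$ and $t=N_{\lceil\sqrt n\rceil}$. Note that $\rho(t)\le n^{-1/2}$. In this appendix, $\lesssim$ also hides constants that depend on $\kappa$.

**A batch schedule.** Let $\delta_k=\mathbb EF(w^k)-\min F$. Lemma 1 and strong convexity give
$$\delta_{k+1}\le\Big(1-\frac1{2\kappa}\Big)\delta_k+\frac1{4L}\mathbb E\|u^k-\nabla F(w^k)\|^2.\tag{13}$$
Put $q=1-1/(4\kappa)$. Given $R$ rounds, take $K=\lfloor R/4\rfloor$ steps with batch sizes
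$$B_k=\Big\lceil\tfrac R2(1-\sqrt q)\,q^{(K-1-k)/2}\Big\rceil.$$
Then $\sum_k(B_k+1)\le R$ and $\sum_kq^{K-1-k}/B_k\lesssim1/R$.

**Warm start.** Run this schedule with ordinary minibatch gradients for the first $\lfloor N_1/2\rfloor$ rounds, during which nobody leaves. By (13), the resulting point has expected gap $\bar\delta$ with
$$L\bar\delta\lesssim L\Delta e^{-N_1/(64\kappa)}+\frac{\sigma^2}{nN_1}.$$

**Anchored phase.** Rename that point $w^0$. The remaining retention curve is $N_j'=N_j-\lfloor N_1/2\rfloor\ge N_j/2$. It satisfies Assumption 5, and its value of $\Psi_{\rm rea}$ is at most $\sqrt2$ times the original.

Compute the anchor with budget $t'=t-\lfloor N_1/2\rfloor\ge t/2$. Then run the batch schedule for $R=\lfloor t'/2\rfloor$ rounds with update (1). This finishes by round $t$. By (9) and strong convexity,
$$\frac3{4L}\mathbb E\|C^k\|^2\le\frac{3\kappa}n(\delta_k+\bar\delta).$$
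Since $3\kappa/n\le1/(4\kappa)$, inequality (13) becomes
$$\delta_{k+1}\le q\delta_k+\frac{3\kappa}n\bar\delta+\frac3{4L}\mathbb E\|\hat G-\bar\mu\|^2+\frac{6\sigma^2}{LnB_k}.$$
The condition $N_1\ge100\kappa b$ gives $K\ge4\kappa\log n$, so $q^K\le1/n$. Unroll the recursion and apply Theorem 3 conditionally on the warm start. This gives
$$\mathbb E\|\nabla F(w^K)\|^2\le2L\delta_K\lesssim L\Delta e^{-N_1/(64\kappa)}+\frac{\sigma^2}{n^2N_1}+\frac{\sigma^2}{nt}+\Psi_{\rm rea}^2.$$
By Lemma 3(a) and (b) with $\zeta=\infty$, the two middle terms are $O(\Psi_{\rm rea}^2)$. ∎
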